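# The Price of Optimality in Multiclass Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely and Shalev-Shwartz (2014) showed that the one-inclusion algorithm is optimal, up to a factor of 2, in the transductive model. They also showed that an amplified variant of it is optimal, up to logarithmic factors, in the PAC model. We determine how close a *single* learner can come to being optimal in both. For every class and every small $\eta>0$, one generic learner is within a factor $1+\eta$ of the optimal transductive error and within a factor $O(1/\eta)$ of the optimal PAC sample complexity. Our main contribution is that the factor $1/\eta$ is necessary, for learners of any kind. At $\eta=0$ the loss is exponential. We construct a class of PAC sample complexity $O(\log(1/\delta)/\epsilon)$ on which every optimal transductive learner needs $\Theta(1/(\epsilon\delta))$ examples. In particular, the rule that minimizes the maximal out-degree is not PAC optimal, however it breaks ties.

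## 1 Introduction

A multiclass learner receives examples labelled by an unknown member of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and must label new instances. Its quality is commonly measured in one of two ways. The transductive model counts its leave-one-out mistakes on a worst-case sample. The PAC model asks for small error with high probability on a random sample.

Daniely and Shalev-Shwartz (2014) gave a generic learner for each model. The first is the one-inclusion algorithm (Haussler et al., 1994; Rubinstein et al., 2006), which orients a hypergraph so as to minimize the maximal out-degree. They proved it transductively optimal up to a factor of 2. The second runs this algorithm on several subsamples and selects a result by validation. They proved it PAC optimal up to a factor $O(\log(1/\delta)\log(1/\epsilon))$ and a constant loss in $\epsilon$.

Both statements have since been sharpened. Asilis et al. (2024) characterized the transductive optimum exactly. Aden-Ali et al. (2023b) removed the logarithms by aggregating one-inclusion predictors over prefixes of the sample (see also Dughmi et al., 2024). Pabbaraju (2026), building on Hanneke et al. (2026), proved the conjecture of Daniely and Shalev-Shwartz and so determined the PAC sample complexity up to constants. The two optima are, however, attained by different learners. This leaves two questions:

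1. Can an optimal transductive learner also be PAC optimal?
2. If not, how much must be given up in one model for near optimality in the other?

The first question goes back to Warmuth (2004). Aden-Ali et al. (2023a) showed that *some* optimal orientations are poor PAC learners. Their orientations are chosen adversarially, so one could still hope that a better choice always exists. We show that it does not: on a suitable class, *every* optimal transductive learner is as poor as Markov's inequality allows. We then answer the second question up to constant factors.

**Basic definitions.** We take $\mathcal X$ and $\mathcal Y$ countable. A *stochastic classifier* assigns a distribution over labels to each instance. Its error is the probability of a wrong label, taken over the instance and the label drawn. A *learner* $\mathcal A$ is a possibly randomized map from labelled sequences to stochastic classifiers. Deterministic learners that return ordinary classifiers are a special case.

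Let $\ell_{\mathcal A}(S,z)$ be the probability that $\mathcal A$, trained on $S$, mislabels the example $z$. The *transductive error rates* of the learner and of the class are
$$
\epsilon_{\mathcal A,\mathcal H}(m)=\sup_{S}\frac1m\sum_{i=1}^m\ell_{\mathcal A}(S_{-i},z_i),
\qquad
\epsilon_{\mathcal H}(m)=\inf_{\mathcal A}\epsilon_{\mathcal A,\mathcal H}(m).
$$
Here $S=(z_1,\dots,z_m)$ ranges over sequences labelled by a member of $\mathcal H$, and $S_{-i}$ omits $z_i$.

The *sample complexity* $m_{\mathcal A,\mathcal H}(\epsilon,\delta)$ is the least sample size from which on the error exceeds $\epsilon$ with probability at most $\delta$, for every distribution and every target in $\mathcal H$. Its minimum over deterministic learners with ordinary classifiers is $m_{\mathrm{PAC},\mathcal H}(\epsilon,\delta)$.

A class is *nontrivial* if two distinct members agree at some point. We write $\dim(\mathcal H)$ for the dimension of Daniely and Shalev-Shwartz, and $c_0\le 1/30$ for a small absolute constant (see Appendix A). A learner is *$(\tau,\pi)$-optimal* for $\mathcal H$ if
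$$
\epsilon_{\mathcal A,\mathcal H}(m)\le\tau\,\epsilon_{\mathcal H}(m)\ \text{ for all } m,
\qquad
m_{\mathcal A,\mathcal H}(\epsilon,\delta)\le\pi\, m_{\mathrm{PAC},\mathcal H}(\epsilon,\delta)\ \text{ for all }\epsilon,\delta\le c_0 .
$$

**Theorem 1.** *There are absolute constants $c,C>0$ such that for every $0<\eta\le10^{-4}$:*

- *Every nontrivial class of finite dimension has a $(1+\eta,\,C/\eta)$-optimal learner.*
- *Some finite class has no $(1+\eta,\,c/\eta)$-optimal learner.*

The first part is a short adaptation of the argument of Aden-Ali et al. (2023b). The second part, and the case $\eta=0$ that we treat next, are the main contributions.

## 2 No optimal transductive learner is PAC optimal

**Theorem 2.** *There is a class $\mathcal H$ such that:*

- *$\epsilon_{\mathcal H}(m)\le2/m$ for all $m$, and a deterministic learner achieves this bound. Equality holds for $m\ge7$.*
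- *The PAC sample complexity of $\mathcal H$ is $O(\log(1/\delta)/\epsilon)$ for $\delta\le1/2$.*
- *Every learner with $\epsilon_{\mathcal A,\mathcal H}(m)\le 2/m$ for all $m$ has sample complexity $\Theta(1/(\epsilon\delta))$ for $\epsilon,\delta\le1/30$.*

The last item applies to the one-inclusion algorithm of Daniely and Shalev-Shwartz with any tie-breaking rule.

The proof is in Appendix B, and the idea is as follows. Suppose that a set of hypotheses spans exactly two edges per vertex. An orientation of out-degree 2 spends its whole budget inside this set, so the direction of every edge leaving the set is forced. We find such a set that stops forcing as soon as any one coordinate is deleted. Many copies of it can therefore be placed next to the all-zero hypothesis without raising the optimal error. Each copy forces one mistake against that hypothesis, and we concentrate these mistakes on a small family of samples.

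Each copy has its own label, as in the Cantor class of Daniely et al. (2011). The bad samples are defined by a checksum, an idea taken from Aden-Ali et al. (2023a).

## 3 A learner for both models

### 3.1 The algorithm

Let $b$ be a learner that attains $\epsilon_{\mathcal H}(t)$ for every $t$ and ignores the order of its sample. Such a learner exists. Sub-probability predictions form a compact product space, so the infimum is attained. Averaging over all orders of the sample then does not increase the transductive error. We regard $b$ as a deterministic map to stochastic classifiers.

> **Algorithm $\mathcal A_\eta$.**
> 1. **Input:** $m-1$ labelled examples. Let $k=\lfloor\eta m/4\rfloor+1$.
> 2. **Output** the following stochastic classifier. Given $x$, draw $t$ uniformly from $\{m-k+1,\dots,m\}$, draw $t-1$ of the examples without replacement, and predict as $b$ does when trained on them.

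The algorithm does not depend on $\epsilon$ or $\delta$.

### 3.2 Analysis

**Theorem 3.** *For every class and every $\eta\in(0,1]$, we have $\epsilon_{\mathcal A_\eta,\mathcal H}(m)\le(1+\eta)\epsilon_{\mathcal H}(m)$. On $m-1$ independent examples, with probability at least $1-\delta$, the error of $\mathcal A_\eta$ is at most*
$$
4\epsilon_{\mathcal H}(m)+\frac{16\ln(1/\delta)}{\eta m}.
$$

*Proof.* We first show that
$$
\epsilon_{\mathcal H}(t)\le\frac m{t-1}\,\epsilon_{\mathcal H}(m)\qquad(2\le t\le m).
$$
Given $t-1$ examples, pick one uniformly, add $m-t$ copies of it, and run $b$. Fix a realizable sequence $z_1,\dots,z_t$. When $z_p$ is the copied example, the leave-one-out losses on the indices $i\ne p$ sum to at most $m\epsilon_{\mathcal H}(m)$. Summing over $p$ and dividing by $t(t-1)$ proves the inequality.

Put $\bar\epsilon=(1+\eta)\epsilon_{\mathcal H}(m)$. If $k=1$, the algorithm uses only $t=m$. Otherwise $k\le\eta m/2$, so $t-1\ge(1-\eta/2)m$. In both cases $\epsilon_{\mathcal H}(t)\le\bar\epsilon$ for every $t$ that is used.

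In the transductive model, the subsample and the test example together form a random subsequence of length $t$, in which the test example is uniform. This proves the first claim.

For the second claim we use the forward and backward martingales of Aden-Ali et al. (2023b). Let $z_1,\dots,z_m$ be independent examples. Let $a_t$ be the error of $b(z_1,\dots,z_{t-1})$, and let $\ell_t$ be its loss on $z_t$. Write $A=\sum a_t$ and $L=\sum\ell_t$, with sums over $m-k<t\le m$.

Since $2^{-\ell}\le1-\ell/2$ on $[0,1]$, we have $\mathbb E[2^{-\ell_t}\mid z_1,\dots,z_{t-1}]\le e^{-a_t/2}$. Hence $\mathbb E[e^{A/2}2^{-L}]\le1$.

Now condition on the multiset $\{z_1,\dots,z_t\}$ and on $z_{t+1},\dots,z_m$. This determines $\ell_{t+1},\dots,\ell_m$, and the conditional mean of $\ell_t$ is at most $\bar\epsilon$. Since $2^\ell\le1+\ell$ on $[0,1]$, we get $\mathbb E[2^L]\le e^{k\bar\epsilon}$.

By Cauchy–Schwarz, $\mathbb E[e^{A/4}]\le e^{k\bar\epsilon/2}$. The error of $\mathcal A_\eta$ is the average of $A/k$ over all reorderings of $z_1,\dots,z_{m-1}$. By Jensen's and Markov's inequalities, it exceeds $2\bar\epsilon+4\ln(1/\delta)/k$ with probability at most $\delta$. ∎

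Together with facts (F1) and (F2) of Appendix A, this gives the first part of Theorem 1.

Replacing a stochastic classifier by its most likely label at most doubles its error. Applying this to $\mathcal A_1$ recovers the known implication
$$
\epsilon_{\mathcal H}(t)\le D/t\ \text{ for all } t
\quad\Longrightarrow\quad
m_{\mathrm{PAC},\mathcal H}(\epsilon,\delta)=O\!\left(\frac{D+\ln(1/\delta)}{\epsilon}\right).
\tag{1}
$$

## 4 The trade-off is tight

**Theorem 4.** *For every $0<\eta\le10^{-4}$ there are a finite class $\mathcal H$ and a number $\delta\le c_0$ such that:*

- *$m_{\mathrm{PAC},\mathcal H}(\epsilon,\delta)=O(\ln(1/\delta)/\epsilon)$ for every $\epsilon$, with an absolute constant.*
- *Every learner with $\epsilon_{\mathcal A,\mathcal H}(m)\le(1+\eta)\epsilon_{\mathcal H}(m)$ for all $m$ satisfies*
$$
m_{\mathcal A,\mathcal H}(1/12,\delta)\ge\frac{\ln(1/\delta)}{3500\,\eta}.
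$$

Since $c_0<1/12$, taking $\epsilon=c_0$ gives the second part of Theorem 1.

The construction for Theorem 2 does not suffice here. It forces one edge using many vertices, so a little slack at each vertex releases that edge. We need forced edges at *every* vertex, and they must account for more than an $\eta$ fraction of its budget. The proof, given in Appendix C, has three ingredients.

The first is a class, built from a sparse random graph, whose optimal number of mistakes is still growing linearly at the relevant sample size. It uses up the budget on large samples and leaves room on slightly smaller ones.

The second is an extra label bit that marks a small set $J$. On small samples, the spare room pays for the mistakes on this bit. On large samples, the marked points are recovered up to a short list, using secret shares carried by the instances. Secret sharing was used for a different transductive lower bound by Jafar et al. (2025).

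The third is a family of random regions. Suppose that a sample meets one of them exactly in $J$. It then looks like a sample whose marked set also contains the test point, for any test point in that region. A nearly optimal transductive learner must often predict accordingly, and so it errs on a constant fraction of the domain. Such samples have probability $2^{-O(\eta m)}$.

## 5 A conjecture

Our lower bounds compare a learner with the optimal error of the class itself. They do not settle what happens under the weaker benchmark $\dim(\mathcal H)/m$. For example, the class of Theorem 2 has optimal error $2/m$ and dimension at least 3. The following form of Warmuth's question remains open.

**Conjecture 5.** *Every class has a learner with transductive error at most $\dim(\mathcal H)/m$ and sample complexity $O((\dim(\mathcal H)+\log(1/\delta))/\epsilon)$.*

Our classes use many labels, and we do not know whether Theorems 2 and 4 hold for total binary classes. Also, our lower bounds cover all learners, whereas the matching upper bound uses stochastic classifiers.

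## Appendix A Background

### A.1 Known results

A finite set $V$ is *shattered* by $\mathcal H$ if there is a finite nonempty $W\subseteq\mathcal H|_V$ such that, for every $w\in W$ and $x\in V$, some member of $W$ differs from $w$ exactly at $x$. The dimension $\dim(\mathcal H)$ is the largest size of a shattered set.

- **(F1)** $\epsilon_{\mathcal H}(m)\le\dim(\mathcal H)/m$ (Pabbaraju, 2026).
- **(F2)** There is an absolute constant $c_0>0$ such that every nontrivial class satisfies $m_{\mathrm{PAC},\mathcal H}(\epsilon,\delta)=\Omega((\dim(\mathcal H)+\ln(1/\delta))/\epsilon)$ for $\epsilon,\delta\le c_0$ (Hanneke et al., 2024, Theorem 2.5).

These two facts are used only for the first part of Theorem 1.

### A.2 Orientations

Let $W\subseteq\mathcal Y^V$ with $V$ finite. A *hyperedge in direction $x$* is a maximal set of members of $W$ that agree off $x$. An *orientation* assigns to each hyperedge a probability distribution on its members. It is a rule for guessing the label of $x$ from the other labels. The *out-degree* of $w$ is the expected number of directions in which $w$ is not chosen.

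- **(F3)** A binary class $W$ has an orientation whose out-degrees are at most its VC dimension, and hence at most $\log_2|W|$ (Haussler et al., 1994).

For finite $W$ define
$$
\operatorname{dens}(W)=\sum_{x\in V}\left(1-\frac{\bigl|\,W|_{V\setminus\{x\}}\bigr|}{|W|}\right).
$$

**Lemma 6.** *If $w$ is uniform on $W$, every rule makes at least $\operatorname{dens}(W)$ leave-one-out mistakes on $V$ in expectation.*

*Proof.* In each hyperedge, the probabilities of a correct guess sum to at most 1. ∎

If $W$ is closed under changing a label to $0$, then $\operatorname{dens}(W)$ is the average number of nonzero labels of a member of $W$. Density is also additive over products of classes on disjoint domains.

### A.3 Partial classes

We describe our classes through partial functions (Alon et al., 2021) and complete them with private labels, as in Pabbaraju (2024). Let $\mathcal P$ be a family of partial functions. Its *completion* extends each $p\in\mathcal P$ by a new label $\star_p$ outside its domain. Let $\mathcal P|_V$ consist of the restrictions to $V$ of the members that are defined on all of $V$.

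**Lemma 7.** *Let $D\ge1$. If $\mathcal P|_V$ has an orientation with out-degrees at most $D$ whenever $|V|\le m$, then the completion $\mathcal H$ satisfies $\epsilon_{\mathcal H}(m)\le D/m$. The learner is deterministic if the orientations are.*

*Proof.* If the test instance occurs in the training sample, copy its label. If a training label is $\star_p$, predict according to the completion of $p$. Otherwise use the orientation on the set of distinct instances, guessing arbitrarily if no hyperedge fits.

If some example of a realizable sequence has a private label, all the other examples are predicted correctly. If none has, the expected number of mistakes is at most $D$. ∎

## Appendix B Proof of Theorem 2

### B.1 A class that needs every coordinate

For $n\ge6$, let $K$ consist of the following subsets of $\mathbb Z_n$, viewed as binary functions:

- all sets of size at most 2;
- the $n$ *cyclic* triples $\{i,i+1,i+2\}$;
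- the two *extra* triples $\{0,1,3\}$ and $\{1,2,4\}$.

**Lemma 8.** *We have $\operatorname{dens}(K)=2$, and $K$ has a deterministic orientation with out-degrees at most 2. For every $V\subsetneq\mathbb Z_n$, the class $K|_V$ has such an orientation in which $\emptyset$ has out-degree 0.*

*Proof.* We have $\sum_{I\in K}(|I|-2)=-2-n+(n+2)=0$, so the density is 2.

Start by orienting every edge toward the smaller set, so that $I$ has out-degree $|I|$. Reversing a directed path moves one unit of out-degree from its first vertex to its last. For $K$, reverse the edge-disjoint paths
$$
\{i,i+1,i+2\}\to\{i,i+1\}\to\{i\}\qquad(i\in\mathbb Z_n),
$$
$$
\{0,1,3\}\to\{1,3\}\to\{1\}\to\emptyset,\qquad\{1,2,4\}\to\{2,4\}\to\{2\}\to\emptyset .
$$
All out-degrees are now 2.

For a proper subset $V$, the triples inside $V$ have distinct representatives. It suffices to check this when $|V|=n-1$. Renumber $V$ along the cycle as $1,\dots,n-1$. Choose distinct representatives for the at most two extra triples inside $V$. Give the triple $\{i,i+1,i+2\}$ the $i$-th smallest remaining point, which belongs to it.

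For each triple, reverse a path of length two from it to the singleton of its representative. These paths are edge-disjoint and avoid $\emptyset$, and all resulting out-degrees are at most 2. ∎

### B.2 The class

The domain is the disjoint union of the sets $\mathcal X_{n,k}=\mathbb Z_k\times[2n^2k]$ over $n\ge k\ge6$. The first coordinate of a point is its *color*. A *codeword* is an $n$-element subset $S$ of $\mathcal X_{n,k}$ whose colors sum to 0. A point of $\mathcal X_{n,k}$ is *fresh* for $S$ if its color does not occur in $S$.

If $x$ is fresh for $S$, then $S\cup\{x\}$ determines the pair $(S,x)$. Indeed, $x$ is its only point whose color equals the sum of all its colors.

Identify each codeword with $\mathbb Z_n$. The family $\mathcal P$ contains the total function $0$. For every codeword $S$, fresh point $x$ and $I\in K$, it also contains the function with domain $S\cup\{x\}$ that has the label $S$ on $I\cup\{x\}$ and the label $0$ elsewhere. Let $\mathcal H$ be the completion of $\mathcal P$.

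### B.3 The upper bounds

Fix a finite set $V$. The functions belonging to a codeword $S$ contribute to $\mathcal P|_V$ in one of two ways, if at all.

- If $V\subseteq S$, they form a copy of $K|_V$ whose vertex $\emptyset$ is the function $0$.
- If $V\setminus S=\{x\}$ with $x$ fresh, they form a copy of $K|_{V\setminus\{x\}}$. Its vertex $\emptyset$ shares a hyperedge with $0$ in direction $x$.

Different copies use different nonzero labels. Hence a hyperedge that meets two copies contains $0$.

Orient each copy by Lemma 8. If $V$ does not contain $S$, the copy of $S$ has out-degrees at most 2 even when it receives none of the hyperedges containing $0$. So we direct these hyperedges to $0$, with the following exception.

At most one contributing codeword is contained in $V$, and then $V=S$ or $V=S\cup\{x\}$. In the first case, direct two hyperedges away from $0$ as in Lemma 8. In the second case, direct the $x$-hyperedge of $0$ to the vertex $\emptyset$ of that copy. The other copies are unaffected.

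All out-degrees are at most 2. Lemma 7 gives $\epsilon_{\mathcal H}(m)\le2/m$ with a deterministic learner, and (1) gives the second item of the theorem.

A learner with transductive error at most $2/m$ has expected error at most $2/m$ after $m-1$ independent examples. By Markov's inequality, its sample complexity is $O(1/(\epsilon\delta))$.

### B.4 The lower bound

Suppose that $\epsilon_{\mathcal A,\mathcal H}(n+1)\le2/(n+1)$. Fix a codeword $S$ of size $n$, in any order, followed by a fresh point $x$. Label this sequence using a uniform $I\in K$. By Lemmas 6 and 8, the expected number of mistakes on $S$ is at least 2. In particular, $\epsilon_{\mathcal H}(n+1)=2/(n+1)$.

It follows that $\mathcal A$ never errs at $x$, for any $I$. Taking $I=\emptyset$ gives the following statement:

> When trained on a codeword $S$ labelled by $0$, the learner predicts the label $S$ at every fresh point.

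Let the target be $0$. Draw an instance as follows. With probability $k/(4n)$ take a uniform point of $\mathcal X_{n,k}$. Otherwise take a uniform point of color 0 in $\mathcal X_{n,k}$.

Among $n$ draws, at most $k/2$ are of the first kind with probability at least $1/2$. Given the kinds of the draws, the colors sum to 0 with probability at least $1/k$. The probability of a repeated point is at most $1/(4k)$.

Thus, with probability at least $1/(4k)$, the sample is a codeword that misses at least $k-1-k/2\ge k/4$ nonzero colors. Each of these colors has mass $1/(4n)$, so the error is at least $k/(16n)$.

For $\epsilon,\delta\le1/30$, choose $k=\lfloor1/(5\delta)\rfloor$ and $n=\lfloor k/(17\epsilon)\rfloor$. Then $n\ge k\ge6$, and the error exceeds $\epsilon$ with probability greater than $\delta$. Hence $m_{\mathcal A,\mathcal H}(\epsilon,\delta)>n=\Omega(1/(\epsilon\delta))$. ∎

## Appendix C Proof of Theorem 4

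Throughout, $d$ is an even integer that is sufficiently large in terms of $\eta$, and $N=d^4$. The constants in $O(\cdot)$ are absolute.

### C.1 A class whose density keeps growing

**Lemma 9.** *There are a finite class $F$ on $[N]$, an integer $k\in[d/2,28d]$ and a number $\rho\in[1,2]$ such that:*

*(a) For every $V\subseteq[N]$, the class $F|_V$ has an orientation with out-degrees at most*
$$
\rho+\frac1d+\frac{|V|-k}{100d}.
$$

*(b) For every $V$ of size $k$, there is a set $W\subseteq F$ of functions vanishing off $V$, with $|W|\ge|F|/(3N^2)$ and $\operatorname{dens}(W|_V)\ge\rho-1/d$.*

*Proof.* Let $\Gamma$ be a random graph on $[N]\times[q]$. Two vertices with different first coordinates are joined with probability $p=1/(dq)$, independently. We let $q\to\infty$ with $d$ fixed.

Write $E(B)$ for the set of edges inside a vertex set $B$. For nonempty $V\subseteq[N]$, put
$$
f(V)=\max\Bigl\{2,\ \max_{\emptyset\ne B\subseteq V\times[q]}|E(B)|/|B|\Bigr\}.
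$$
Define $\tilde f(V)$ in the same way, using only sets with $|B|>d^2q/(4|V|)$. If there are no such sets, then $\tilde f(V)=2$.

*Concentration.* The expected number of $s$-element subsets of $V\times[q]$ that span at least $2s$ edges is at most
$$
\left(\frac{e|V|q}{s}\right)^s\left(\frac{esp}{4}\right)^{2s}=\left(\frac{e^3|V|s}{16d^2q}\right)^s .
$$
For $s\le d^2q/(4|V|)$ this is at most $3^{-s}$, and for fixed $s$ it tends to 0. Hence $f(V)=\tilde f(V)$ with probability tending to 1.

Changing one edge changes $\tilde f(V)$ by at most $4N/q$. By the Efron–Stein inequality, the variance of $\tilde f(V)$ is at most $(Nq)^2p(4N/q)^2$, which tends to 0. By symmetry, its mean depends only on $|V|$. Call it $r_{|V|}$, and put $r_0=2$.

There are finitely many sets $V$. We can therefore fix $q\ge4d$ and a graph $\Gamma$ with at most $N^2q$ edges such that, for all nonempty $V$,
$$
f(V)=\tilde f(V),\qquad |f(V)-r_{|V|}|\le\frac1{2d}.
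$$

*Choice of $k$.* For $v\le d/2$ no set $B$ is large enough, so $r_v=2$. For $v>d/2$, the choice $B=V\times[q]$ gives $r_v\ge(v-1)/(2d)$.

Put $\phi(v)=2-1/(1+r_v)$. Let $k$ maximize $\phi(v)-v/(100d)$ over $0\le v\le N$, and put $\rho=\phi(k)$. Comparing with $v=10d+1$ gives
$$
\rho-\frac{k}{100d}\ge\frac{11}6-0.11>1.72 .
$$
Hence $k<28d$ and $r_k>2.5$. The latter implies $k>d/2$.

*The class.* The class $F$ contains the zero function. For each vertex $(x,a)$ of $\Gamma$, it contains the function that equals $a$ at $x$ and 0 elsewhere. For each edge $\{(x,a),(x',a')\}$, it contains the function that equals $a$ at $x$, $a'$ at $x'$ and 0 elsewhere.

Thus $|F|\le3N^2q$. The restriction $F|_V$ is obtained in the same way from the subgraph induced on $V\times[q]$.

*Part (a).* The case $V=\emptyset$ is trivial. Otherwise let $f=f(V)$. By max-flow min-cut, each edge of the induced subgraph can split one unit of load between its endpoints so that no vertex receives more than $f$.

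Direct every hyperedge containing the zero function to that function. Every other nontrivial hyperedge consists of one vertex $v$ of $\Gamma$ and some edges at $v$. Give each such edge probability equal to its load on $v$ divided by $1+f$, and give $v$ the remaining probability.

An edge then has out-degree $2-1/(1+f)$. A vertex has out-degree at most $1+f/(1+f)$, which is the same number. This is at most $\phi(|V|)+1/d$, and (a) follows from the maximality of $k$.

*Part (b).* If $|V|=k$, then $f(V)>2$. So $f(V)$ is attained by a set $B$ with $|B|>d^2q/(4k)\ge q$. Let $W$ consist of the zero function and the functions of $B$ and of $E(B)$. Then $|W|\ge q\ge|F|/(3N^2)$, and
$$
\operatorname{dens}(W|_V)=\frac{|B|+2|E(B)|}{1+|B|+|E(B)|}\ge2-\frac1{1+f(V)}-\frac2q\ge\rho-\frac1d .\qquad∎
$$

### C.2 The class

Let $X_0=[d]\times[N]$, viewed as $d$ *parts* of size $N$. Let $F^d$ consist of the functions on $X_0$ whose restriction to each part lies in $F$. Put
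$$
j=\lceil16\eta d\rceil,\qquad m=dk+j,\qquad u=dk-100dj,\qquad M=\left\lfloor \frac{2^u}{(2m)^j}\right\rfloor .
$$
Since $\eta\le10^{-4}$ and $d$ is large, we have $u\ge d^2/4$ and $M\ge1$. Call $V\subseteq X_0$ *large* if $u\le|V|\le m$.

**Regions.** Choose $R_1,\dots,R_M\subseteq X_0$ independently, each containing a uniformly random half of every part. A region avoids a given $s$-element set with probability at most $2^{-s}$. So for a large $V$,
$$
\Pr[\,|V\cap R_i|\le j\,]\le\binom{|V|}{j}2^{j-|V|}\le(2m)^j2^{-u}\le\frac1M .
$$
The probability that this happens for at least $d^3$ indices $i$ is at most $1/(d^3)!$. There are $2^{O(d^2\log d)}$ large sets. We may therefore fix the regions so that
$$
\bigl|\{i:|V\cap R_i|\le j\}\bigr|\le d^3\qquad\text{for every large }V.
\tag{2}
$$
For a large $V$, let $\mathcal C(V)$ consist of the sets $V\cap R_i$ of size at most $j$, together with the sets obtained from them by deleting one point. By (2), $|\mathcal C(V)|\le d^3(j+1)$.

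**Instances.** An instance is a pair $(x,s^x)$, where $x\in X_0$. The *tag* $s^x$ specifies a subset $s^x_V\subseteq V$ for each large set $V$ containing $x$. Given tags for all the points of a large $V$, let $T(V)$ be the symmetric difference of the sets $s^x_V$ over $x\in V$.

**Hypotheses.** A member of $\mathcal P$ is specified by a set $U\subseteq X_0$, tags $(s^x)_{x\in U}$, a function $g\in F^d$ and a set $J\subseteq X_0$ with $|J|\le j$. We require
$$
J\cap V\in\mathcal C(V)\cup\{T(V)\}\qquad\text{for every large }V\subseteq U.
\tag{3}
$$
Its domain is $\{(x,s^x):x\in U\}$, and it gives $(x,s^x)$ the label $(g(x),\mathbf 1[x\in J])$. Let $\mathcal H$ be the completion of $\mathcal P$. It is a finite class.

### C.3 The upper bounds

Every member of $\mathcal P$ has at most $2d+j\le3d$ labels different from $(0,0)$. Guessing $(0,0)$ and applying Lemma 7 gives $\epsilon_{\mathcal H}(t)\le3d/t$ for all $t$. Put
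$$
\delta=2^{-102dj}.
$$
Since $d\le\ln(1/\delta)$, the first item of the theorem follows from (1).

At sample size $m$ we need a finer bound. Consider at most $m$ instances in the domain of a member of $\mathcal P$, with underlying set $V\subseteq X_0$. Predict the first label component by Lemma 9(a), separately in each part. The expected number of mistakes on this component is at most
$$
d\rho+1+\frac{|V|-dk}{100d}.
$$

If $|V|<u$, this is at most $d\rho+1-j$. Predict 0 for the second component, which adds at most $j$ mistakes.

If $V$ is large, the first component costs at most $d\rho+2$. The instances determine $T(V)$, so by (3) the second component lies in a known binary class of size at most $d^3(j+1)+1$. By (F3), it adds $O(\log d)$ mistakes.

Lemma 7 now gives, for large $d$,
$$
m\,\epsilon_{\mathcal H}(m)\le d\rho+j/8 .
$$
Hence a learner $\mathcal A$ as in the theorem satisfies
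$$
m\,\epsilon_{\mathcal A,\mathcal H}(m)\le(1+\eta)(d\rho+j/8)\le d\rho+3j/8 .
\tag{4}
$$

### C.4 The lower bound

For $J\subseteq X_0$ of size $j-1$, let $\nu_J$ be the uniform distribution on the families of tags $s=(s^x)_{x\in X_0}$ that satisfy, for every large $V$,
$$
T(V)=\begin{cases}\emptyset&\text{if }J\cap V\in\mathcal C(V),\\ J\cap V&\text{otherwise.}\end{cases}
$$
Under $\nu_J$, the tag coordinates belonging to different sets $V$ are independent. Every proper subfamily of $(s^x_V)_{x\in V}$ is uniform.

For $g\in F^d$ and $s$ in the support of $\nu_J$, condition (3) holds with $U=X_0$. So $(g,J,s)$ defines a target in $\mathcal H$. We pair it with the uniform distribution on $\{(x,s^x):x\in X_0\}$, and write $\mathrm{Err}$ for the error of $\mathcal A$ with respect to this pair.

We compare two distributions on $(g,J,s)$ together with a training sequence $S$.

**The distribution $P$.** Choose $g$ and $J$ uniformly and $s\sim\nu_J$. Let $S$ consist of $m-1$ independent examples.

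**The distribution $Q$.**

1. Choose $i\in[M]$ uniformly. Choose $Z\subseteq X_0\setminus R_i$ uniformly among the sets with $k$ points in each part.
2. Let $W(Z)\subseteq F^d$ be the product of the $d$ sets given by Lemma 9(b). Choose $g\in W(Z)$ uniformly.
3. Choose a uniform $j$-element set $J^+\subseteq R_i$ and a uniform $x\in J^+$. Put $J=J^+\setminus\{x\}$ and draw $s\sim\nu_J$.
4. Order $U=Z\cup J^+$ uniformly. Let $S$ be $U\setminus\{x\}$ in this order, tagged and labelled according to $(g,J,s)$.

**Claim 1.** $\Pr_Q[\mathrm{Err}>1/12]\ge1/12$.

*Proof.* For every large $V\subseteq U$ we have $V\cap R_i=V\cap J^+$. So both $J^+\cap V$ and $J\cap V$ lie in $\mathcal C(V)$. This has two consequences.

First, labelling the tagged set $U$ according to $(g,J^+)$ gives a realizable sequence of length $m$. Omitting $x$ from it leaves exactly $S$.

Second, the tags on $U$ are uniform subject to $T(V)=\emptyset$ for all large $V\subseteq U$. Given $(i,Z,J^+)$, they are therefore independent of $x$ and of $g$.

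Apply (4) to this sequence. The function $g$ is uniform on $W(Z)$ and vanishes on $J^+$. By Lemmas 6 and 9(b), the expected number of leave-one-out mistakes on $Z$ is at least $d\rho-1$. The expected number on $J^+$ is thus at most $3j/8+1\le j/2$.

Given the sequence, $x$ is uniform in $J^+$. Hence $\mathcal A$, trained on $S$, predicts $(0,1)$ at $(x,s^x)$ with probability at least $1/2$.

The target $(g,J,s)$ gives this instance the label $(0,0)$. Given $(i,g,J,s,S)$, the point $x$ is uniform on $R_i\setminus J$, which is at least a third of $X_0$. Therefore $\mathbb E_Q[\mathrm{Err}]\ge1/6$, and the claim follows. ∎

**Claim 2.** *As distributions of $(g,J,s,S)$, we have $Q\le2^{101dj}P$.*

*Proof.* Fix $(g,J,Z)$ in the support of $Q$. Consider the event that $g$ and $J$ take these values and $S$ enumerates $Z\cup J$. Conditioned on this event, under both distributions, the tags have law $\nu_J$ and the order of $S$ is independent and uniform. So it suffices to compare the probabilities of the event.

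The set $Z$ is large, so by (2) it avoids at most $d^3$ regions. The probability under $Q$ is therefore at most
$$
\frac{d^3}{M}\binom{N/2}{k}^{-d}\frac{(3N^2)^d}{|F|^d}.
$$
The probability under $P$ is
$$
\frac1{|F|^d}\binom{dN}{j-1}^{-1}\frac{(m-1)!}{(dN)^{m-1}}
\ \ge\ \frac{(dN)^{-2j}}{|F|^d}\cdot\frac{(dk)!}{(dN)^{dk}} .
$$

Since $k^2=o(N)$, we have $\binom{N/2}{k}\ge\frac12(N/2)^k/k!$. Equal counts are the most likely outcome of a uniform multinomial distribution, so
$$
\frac{(dk)!}{d^{dk}(k!)^d}\ge(dk+1)^{-d}.
$$
The ratio of the two probabilities is consequently at most
$$
\frac{d^3}{M}\,(3N^2)^d\,(dN)^{2j}\,(dk+1)^d\,2^{dk+d}
=2^{dk-u+O(d\log d)}=2^{100dj+O(d\log d)} .
$$
Since $j\ge16\eta d$, this is at most $2^{101dj}$ for large $d$. ∎

The two claims give
$$
\Pr_P[\mathrm{Err}>1/12]\ge\frac{2^{-101dj}}{12}>\delta .
$$
So for some fixed target and distribution, the error after $m-1$ examples exceeds $1/12$ with probability greater than $\delta$. That is, $m_{\mathcal A,\mathcal H}(1/12,\delta)\ge m$.

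Finally, $m\ge d^2/2$, and $j\le17\eta d$ for large $d$. Hence
$$
\ln(1/\delta)\le102\,dj\le3500\,\eta m,
$$
which completes the proof. ∎
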